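# Optimal Ultimate Accuracy of Robust Exact Differentiators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal, deterministic differentiation of a signal whose second derivative has a known bound $L$ is considered, with measurement noise that obeys an unknown bound $N$ at all times. The optimal worst-case error of exact differentiators is known to be $2\sqrt{2NL}$. This paper determines how often such an error can be forced along one signal. The smallest constant $C$ for which $\limsup_{t\to\infty}|e(t)|\le C\sqrt{NL}$ can be guaranteed for the error $e$, for every signal and every $N$, is shown to be
$$C_\infty=\frac{4+2\sqrt2}{1+\sqrt{2+2\sqrt2}}\approx2.136 .$$
The smallest constant $C_j$ that can be guaranteed after a transient and outside $j$ intervals of bounded length is also found for every $j$. Each constant is attained by an explicit robust exact differentiator that retains the optimal worst-case error. The improvement requires a permanent memory of past noise. For a prescribed range of noise amplitudes, a finite window and one additional scalar suffice, and sampling with period $\Delta$ adds $L\Delta/2$ to the bounds. For signals with bounded $n$-th derivative, the factor lost in the long run by not knowing $N$ is characterized and shown to tend to one as $n\to\infty$.

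**Keywords:** Differentiation, Ultimate accuracy, Unknown noise bound, Landau–Kolmogorov inequalities

## 1. Introduction

A differentiator that runs online must estimate the derivative of a signal from noisy past measurements. Usually a bound $L$ on the second derivative of the signal is available, whereas the noise amplitude $N$ is not. Linear differentiators (Vasiljevic and Khalil, 2008) reach an error of order $\sqrt{NL}$ when they are tuned to $N$. Sliding-mode differentiators (Levant, 1998) reach this order without knowing $N$. In particular, they are exact when the noise is absent.

The corresponding constants were determined by Seeber and Haimovich (2023). The smallest worst-case error is $2\sqrt{NL}$ if $N$ is known, and $2\sqrt{2NL}$ if exactness is required. They attain the latter by a finite difference whose step is adapted to an estimate of the noise amplitude. The same accuracy has since been obtained with a Lipschitz continuous output (Aldana-López et al., 2025), and optimal exact differentiators have been constructed for every order (Seeber and Haimovich, 2026). For the first derivative, not knowing $N$ thus appears to cost 41% in accuracy.

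In these results, the worst signal is chosen anew for each time instant. They leave open whether a single signal can produce the worst error repeatedly, and there is reason to doubt it. The noise that causes the error $2\sqrt{2NL}$ reaches its bound with a large slope. It must then turn abruptly, which makes it visible in the measurements. On the other hand, a noise that causes a smaller error may remain partly hidden forever.

In this paper, that tradeoff is solved exactly. The best ultimate error bound that a causal differentiator can guarantee for each signal and all $N$ is $C_\infty\sqrt{NL}$, with $C_\infty\approx 2.136$. In the long run, not knowing $N$ therefore costs 6.8%. More generally, the best constant $C_j$ is found when the bound may be violated on $j$ intervals of bounded length. One such interval already lowers the constant from $2.828$ to $2.356$. Each constant is attained, with its own tuning, by a differentiator that also has the exactness, robustness and worst-case error bound obtained by Seeber and Haimovich (2023). Their differentiator, in contrast, is shown to have no ultimate bound below $2\sqrt{2NL}$. For the highest derivative of a signal with bounded $n$-th derivative, exactness increases the worst-case error by a factor that tends to two, whereas the long-run factor is shown to be $1+O(1/n)$.

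Several ingredients come from elsewhere. The noise estimate is that of Seeber and Haimovich (2023), and intervals of derivatives consistent with a known noise bound are used by Haimovich et al. (2022). The rule that selects the output is a variant of the intersection principle of Lepski (1990) and Goldenshluger and Nemirovski (1997); see Lu and Pereverzev (2006) for adaptive differentiation under unknown smoothness. Comparing pairs of classes by a modulus of continuity is familiar from statistics (Cai and Low, 2004). Learning a disturbance bound to improve asymptotic performance is an established idea in adaptive control (Sokolov, 1985), and counting exceptions follows the mistake bounds of Littlestone (1988). Repeating an ambiguous input and keeping the worse branch is used for sampled control by Zapf et al. (2026). To the best of the author's knowledge, the constants above, and the sharp relation between an error and the noise that it later reveals, are new.

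Section 2 states the problem, and Section 3 derives the lower bounds. Section 4 presents the differentiator and the main result, Theorem 4.1. Sections 5 and 6 treat sampled measurements and arbitrary orders, and Section 7 concludes.

**Notation:** $\mathbb N_0$ denotes the nonnegative integers, and $x_+=\max\{x,0\}$. The $j$-th iterate of a map $\Phi$ is $\Phi^j$, with $\Phi^0$ the identity. Bounds on highest derivatives hold almost everywhere.

## 2. Preliminaries and Problem Statement

### 2.1 Signal differentiation

Fix $L>0$. A function on an interval is called *admissible* if its derivative is Lipschitz continuous with constant $L$. Let $\mathcal F_L$ be the set of admissible functions on $[0,\infty)$, and let $\mathcal F_L^R$ be the subset with $|f(0)|,|\dot f(0)|\le R$. Let $\mathcal E_N$ be the set of measurable $\eta$ with $|\eta(t)|\le N$ for all $t\ge0$.

A differentiator $\mathcal D$ assigns an output $y=\mathcal Du$ to each input $u=f+\eta$, where $f\in\mathcal F_L$ and $\eta\in\mathcal E_N$ for some $N\ge0$. Its error is $e=\dot f-y$. It is *causal* if $y(t)$ depends only on $u|_{[0,t]}$. Following Seeber and Haimovich (2023), it is *exact from the beginning* if $\eta=0$ implies $e(t)=0$ for all $t>0$. It is *robust almost from the beginning* if, for all $t>0$ and $R\ge0$, the difference $\mathcal D(f+\eta)-\mathcal Df$ tends to zero as $N\to0$, uniformly on $[t,\infty)$ and over $f\in\mathcal F_L^R$, $\eta\in\mathcal E_N$.

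By Taylor's formula, the difference quotient $D_T(t)=[u(t)-u(t-T)]/T$ satisfies
$$|D_T(t)-\dot f(t)|\le \frac{2N}{T}+\frac{LT}{2}. \tag{1}$$
For a window length $\overline T\in(0,\infty]$, put $\mathcal I_t=(0,\min\{t,\overline T\}]$. The noise estimate of Seeber and Haimovich (2023) is
$$\hat N(t)=\frac12\sup_{\sigma,T\in\mathcal I_t,\ \sigma\le T}\Big(\sigma|D_T(t)-D_\sigma(t)|-\frac{L\sigma(T-\sigma)}2\Big). \tag{2}$$
It satisfies $0\le\hat N(t)\le N$ by their Lemma 5.5. Indeed, the first term is the distance of $u(t-\sigma)$ from the chord over $[t-T,t]$. The noise contributes at most $2N$ to this distance, and the signal at most $L\sigma(T-\sigma)/2$. Their differentiator outputs a difference quotient with a step adapted to $\hat N(t)$, and it outputs the left derivative of $u$ when $\hat N(t)=0$.

Dividing all signals by $L$ replaces $(N,L)$ by $(N/L,1)$. **All lemmata and proofs therefore take $L=1$.**

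### 2.2 Ultimate accuracy and accuracy with exceptions

**Definition 2.1.** A differentiator is said to have

- *ultimate accuracy bound* $C$ if $\limsup_{t\to\infty}|e(t)|\le C\sqrt{NL}$ for all $N\ge0$, $f\in\mathcal F_L$ and $\eta\in\mathcal E_N$;
- *accuracy bound $C$ with $j$ exceptions*, $j\in\mathbb N_0$, if for all $R,N\ge0$ there are finite $\mathcal T(R,N)$ and $\ell(R,N)$ such that, for all $f\in\mathcal F_L^R$ and $\eta\in\mathcal E_N$, the set
$$\{t\ge\mathcal T(R,N):|e(t)|>C\sqrt{NL}\}$$
can be covered by $j$ closed intervals of length $\ell(R,N)$.

The positions of the intervals may depend on $f$ and $\eta$. For $j=0$ this is the usual worst-case notion, whose optimal constant is $2\sqrt2$. The problem is to find the optimal constants in all other cases.

## 3. Performance Limits

### 3.1 The optimal constants

On $[0,1]$, consider
$$G(x)=\frac{2\big(x+\sqrt{1+x^2}\big)}{1+x},\qquad H(x)=\frac{2\sqrt{2(1+x^2)}}{1+x}.$$
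Logarithmic differentiation shows that $G$ increases strictly from $G(0)=2$, and that $H$ decreases strictly from $H(0)=2\sqrt2$. They meet at
$$x_*=\sqrt{\frac{\sqrt2-1}{2}},\qquad G(x_*)=H(x_*)=C_\infty=\frac{4+2\sqrt2}{1+\sqrt{2+2\sqrt2}} .$$
For $C\in[C_\infty,2\sqrt2]$ and $x\in[0,x_*]$, define
$$c=\frac{C(1+x)}2,\qquad r_C(x)=\frac12\Big(c-\frac1c\Big)^2-x^2,\qquad \Phi_C(x)=\min\big\{x_*,\sqrt{r_C(x)}\big\}. \tag{3}$$
Below, $x^2$ is the fraction of the noise amplitude that has been detected. An error larger than $C\sqrt{NL}$ will be seen to raise $x$ to at least $\Phi_C(x)$, and such errors can be avoided once $H(x)\le C$.

**Lemma 3.1.** The map $\Phi_C(x)$ is well-defined, continuous and non-decreasing in both $C$ and $x$. It satisfies $\Phi_C(x)>x$ for $x<x_*$. For each $j\in\mathbb N_0$, exactly one $C_j\in[C_\infty,2\sqrt2]$ satisfies
$$C_j=H\big(\Phi_{C_j}^j(0)\big), \tag{4}$$
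and $2\sqrt2=C_0>C_1>\dots>C_\infty$. With $z_j=\Phi^j_{C_\infty}(0)$ and $\lambda=C_\infty/\sqrt2-1\approx0.510$, both $x_*-z_j$ and $C_j-C_\infty$ are positive and $O(\lambda^j)$.

*Proof.* The inequality $c-1/c\ge2x$ is equivalent to $C\ge G(x)$. Hence $r_C(x)\ge x^2$, with equality only at $(C,x)=(C_\infty,x_*)$. Since $C>2$ and $c>1$, the function $r_C$ increases with $C$, and
$$r_C'(x)=\Big(c-\frac1c\Big)\Big(1+\frac1{c^2}\Big)\frac C2-2x>0 .$$
This proves the claims about $\Phi_C$.

For $C=C_\infty$ it follows that $x<\Phi_C(x)<x_*$ on $[0,x_*)$. Thus $z_j$ increases to $x_*$ without reaching it. At $x_*$ one has $c^2=1+\sqrt2$ and $c-1/c=2x_*$, so the smooth map $\sqrt{r_C}$ has slope $\lambda$ there. This gives $x_*-z_j=O(\lambda^j)$.

The function $C\mapsto C-H(\Phi_C^j(0))$ is continuous and strictly increasing. It is negative at $C_\infty$ and nonnegative at $2\sqrt2$. Hence $C_j$ exists, is unique, and exceeds $C_\infty$. Consequently $\Phi^j_{C_j}(0)<x_*$, so the next iterate is strictly larger, which gives $C_{j+1}<C_j$. Finally, $C_j\le H(z_j)$. ∎

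The first values are as follows.

| $j$ | 0 | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| $C_j$ | 2.828 | 2.356 | 2.236 | 2.187 | 2.136 |

### 3.2 Lower bounds for causal differentiators

**Theorem 3.2.** Let $L>0$ and let $\mathcal D$ be causal.

a) If $\mathcal D$ has ultimate accuracy bound $C$, then $C\ge C_\infty$.

b) If $\mathcal D$ has accuracy bound $C$ with $j$ exceptions, then $C\ge C_j$.

Worst-case lower bounds compare two signals that explain the same measurements. Here a third signal is needed, which keeps the noise partly hidden after the error has occurred.

Let $0\le M\le\min\{N,M'\}$. An *$(N,M,M')$-test with gap $v$* consists of admissible functions $f,g,\tilde g$ on a compact interval, and an interior instant $\theta$, with these properties:

1. $|f-g|\le N+M'$ throughout, while $|f-\tilde g|\le N+M$ and $|g-\tilde g|\le M+M'$ up to time $\theta$.
2. All three functions coincide near the left end, and $f=g$ near the right end.
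3. $\dot f(\theta)-\dot{\tilde g}(\theta)=v$.

**Lemma 3.3.** Let $N>0$, $0\le M\le\min\{N,M'\}$ and $c>\sqrt N$. Suppose that
$$c^2\le2(N+M),\qquad M+M'=\tfrac12(c-N/c)^2 .$$
Then an $(N,M,M')$-test with gap $2c$ exists.

*Proof.* Put $\theta=0$, $b=N/c$ and $a=c-b$. On $[-c,0]$, let $\tilde g=-t^2/2$ and
$$f-\tilde g=(t+c)^2-(N+M),\qquad g-\tilde g=(t+a)_+^2-(M+M').$$
All three functions are admissible, and the gap is $2c$. These two differences obey their bounds because $c^2\le2(N+M)$ and $a^2=2(M+M')$.

On $[0,b]$, continue with $\ddot f=-1$ and $\ddot g=1$. Then $h=f-g$ is non-decreasing on $[-c,b]$, with $h(-c)=M'-N$, $\dot h(0)=2b$ and $\dot h(b)=0$. Since $c^2+b^2-a^2=2bc=2N$,
$$h(b)=c^2-a^2+b^2+M'-N=N+M' .$$
Thus $|h|\le N+M'$ on $[-c,b]$.

Before $-c$, continue $\tilde g$ affinely and set $f-\tilde g=-(N+M)\chi$ and $g-\tilde g=-(M+M')\chi$. Here $\chi$ is a smooth step from 0 to 1, slow enough to preserve admissibility. After $b$, continue $f$ affinely and bring $h$ to zero by a similar step. After $0$, continue $\tilde g$ affinely. ∎

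**Lemma 3.4.** Let $\mathcal D$ be causal, and let an $(N,M,M')$-test with gap $v>E+E'$ be given. Let $u$ be bounded and measurable on $[0,s]$, and let $f,g$ be admissible there, with $f=g$ near $s$. Then $u,f,g$ can be extended by the length of the test so that $f,g$ remain admissible and again coincide near the end, $|u-f|\le N$ on the new piece, and one of the following holds on that piece:

(A) $|u-g|\le M'$ throughout, and $|\dot f-y|>E$ at the critical instant $\theta$;

(B) $f=g$ and $|u-g|\le M$ throughout, and $|\dot g-y|>E'$ at $\theta$.

*Proof.* Shift the test so that it starts at $s$. Add a common affine function so that its three functions continue $f$ with a continuous derivative. On $(s,\theta]$ put
$$u=\max\{f-N,\ g-M',\ \tilde g-M\}.$$
By property 1, this input is within $N$, $M'$ and $M$ of $f$, $g$ and $\tilde g$, respectively. Causality fixes $y(\theta)$ regardless of the continuation.

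If $|\dot f(\theta)-y(\theta)|>E$, keep $f$ and $g$, and put $u=\max\{f-N,g-M'\}$ after $\theta$. This gives (A). Otherwise, property 3 gives $|\dot{\tilde g}(\theta)-y(\theta)|>E'$. In that case, use $\tilde g$ as the extension of both signals from time $s$ on, and put $u=\tilde g$ after $\theta$. Since $M\le N$, this gives (B). ∎

**Proof of Theorem 3.2a).** Suppose that $C<E<C_\infty$. Lemma 3.3 applies with $N=1$, $M=M'=x_*^2$ and $2c=C_\infty(1+x_*)$. Start with $u=f=g=0$ on $[0,1]$, and apply Lemma 3.4 indefinitely with $E'=Ex_*$. The resulting input has the two representations
$$u\in f+\mathcal E_1,\qquad u\in g+\mathcal E_{x_*^2}.$$
If (A) occurs infinitely often, the ultimate bound fails for $f$. Otherwise (B) occurs infinitely often, and it fails for $g$. ∎

**Proof of Theorem 3.2b).** Suppose that $C<C_j$. Let $x_i=\Phi_{C_j}^i(0)$ for $0\le i\le j$. All these numbers are less than $x_*$, so $r_{C_j}(x_i)=x_{i+1}^2$ for $i<j$. Moreover, $C_j=H(x_j)\le H(x_i)$. For each $i\le j$, Lemma 3.3 therefore provides a $(1,x_i^2,r_{C_j}(x_i))$-test with gap $C_j(1+x_i)$.

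Let $s$ exceed $\mathcal T(0,N)$ and $\ell(0,N)$ for the finitely many levels $N\in\{1,x_0^2,\dots,x_j^2\}$. Start with $u=f=g=0$ on $[0,s]$. After each test, insert a pause of length $s$ on which $u=f=g$ is affine. In stage $i=0,\dots,j$, apply Lemma 3.4 with the $i$-th test, $E=C$ and $E'=Cx_i$, until outcome (A) occurs.

Before this happens, $|u-g|\le x_i^2$ holds over the whole past. Outcome (B) thus cannot occur $j+1$ times in stage $i$. Otherwise $g$, continued affinely and without noise, would violate its bound at $j+1$ instants that no $j$ of the permitted intervals cover. Every stage therefore ends with (A). But then $f$, continued in the same way, violates its bound at $j+1$ such instants. ∎

The tests can be rescaled to any $N>0$. Requiring the bounds only for small noise amplitudes therefore does not lower the constants.

### 3.3 Differentiators that forget the noise

**Proposition 3.5.** Let a causal differentiator have ultimate accuracy bound $C$. Then $C\ge2\sqrt2$ in each of the following cases:

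a) its error tends to zero whenever the noise vanishes from some time on;

b) it is the differentiator of Seeber and Haimovich (2023), with finite or infinite window.

Case a) includes every exact differentiator that uses only a finite window of measurements.

*Proof.* a) Suppose that $C<E<2\sqrt2$, and let $0<E'<2\sqrt2-E$. Apply Lemma 3.4 indefinitely with the $(1,0,1/4)$-test given by $c=\sqrt2$. If (A) occurred only finitely often, then $u-f$ would eventually vanish while the error exceeded $E'$ in every later test. Hence (A) occurs infinitely often, contradicting $C<E$.

b) Choose an admissible, compactly supported $w$ as follows. It descends slowly to rest at $-1/2$, follows $\ddot w=1$ until it reaches $1/2$ at an instant $\theta$, and later returns to zero. Take $f=-w$. Let $\eta=2w$ up to $\theta$, and then let $\eta$ decay linearly to zero. Repeat this pulse with pauses.

The input has a Lipschitz constant $\Lambda$ independent of the pauses. Since $|D_T-D_\sigma|\le2\Lambda(T-\sigma)/T$, the terms in (2) with $T\ge4\Lambda$ are nonpositive. Take pauses longer than $4\Lambda$. At each copy of $\theta$, the remaining terms then involve only the admissible function $w$, so $\hat N=0$. Thus $y=\dot w(\theta)=\sqrt2$ at these instants, whereas $\dot f=-\sqrt2$ and $N=1$. ∎

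## 4. Robust Exact Differentiators with Optimal Ultimate Accuracy

### 4.1 Proposed differentiator

The parameters are the window length $\overline T$ and a constant $C$, which defines the tolerance $\phi(m)=C\sqrt{mL}$. Set $y(0)=0$. For $t>0$, retain the largest noise estimate obtained so far,
$$\nu(t)=\sup_{0<s\le t}\hat N(s). \tag{5a}$$
For each hypothetical noise amplitude $m\ge\nu(t)$, inequality (1) confines the derivative to the interval with endpoints
$$v_m^-=\sup_{T\in\mathcal I_t}\Big(D_T(t)-\frac{2m}T-\frac{LT}2\Big),\qquad v_m^+=\inf_{T\in\mathcal I_t}\Big(D_T(t)+\frac{2m}T+\frac{LT}2\Big). \tag{5b}$$
An output meets the tolerance for all amplitudes from $\nu(t)$ to $m$ if it is at least $y^-(m)$ and at most $y^+(m)$, where
$$y^-(m)=\max_{\nu(t)\le\mu\le m}\big(v_\mu^+-\phi(\mu)\big),\qquad y^+(m)=\min_{\nu(t)\le\mu\le m}\big(v_\mu^-+\phi(\mu)\big). \tag{5c}$$
The amplitude is increased until no freedom remains:
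$$m^*=\min\{m\ge\nu(t):y^-(m)\ge y^+(m)\},\qquad y(t)=\frac{y^-(m^*)+y^+(m^*)}2. \tag{5d}$$

The following main theorem is proven in Section 4.4.

**Theorem 4.1.** Let $L>0$, $C\in[C_\infty,2\sqrt2]$ and $\overline T\in(0,\infty]$. For the differentiator (5) and any $f\in\mathcal F_L$, $\eta\in\mathcal E_N$, the following hold.

a) The differentiator is well-defined, causal, exact from the beginning, and robust almost from the beginning.

b) If $N\le L\overline T^2/2$, then $|e(t)|\le2\sqrt{2NL}$ for all positive $t\ge\sqrt{2N/L}$.

c) If $C=C_j$ and $0<N\le L\overline T^2/4$, then $|e(t)|\le C_j\sqrt{NL}$ for all $t\ge2\sqrt{N/L}$ outside at most $j$ closed intervals of length $\sqrt{N/L}$.

d) If $C=C_\infty$ and $0<N\le L\overline T^2/4$, then the conclusion of c) holds for every $j$ simultaneously, with $C_j$ replaced by
$$\tilde C_j=2\sqrt{2(1+z_j^2)}-C_\infty z_j=C_\infty+O(\lambda^j).$$
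In particular, $\limsup_{t\to\infty}|e(t)|\le C_\infty\sqrt{NL}$.

With $\overline T=\infty$, each lower bound of Theorem 3.2 is therefore attained.

**Remark 4.2 (Tuning).** Given a rough upper bound $\overline N$ on the noise, one may take $\overline T=2\sqrt{\overline N/L}$. Only the current window and the scalar $\nu$ are then stored. The guarantees refer to the largest noise amplitude since time zero. For $C<2\sqrt2$, the differentiator does not in general become exact again after a noise burst. By Proposition 3.5a), no differentiator with an ultimate accuracy bound below $2\sqrt2$ can.

### 4.2 Properties of the selection rule

Replacing $u$ by $-u$ changes the sign of $y$ and leaves $\hat N$ unchanged. It is thus enough to examine positive errors. The first lemma is stated in a form that also serves Sections 5 and 6.

**Lemma 4.3.** Let $v_m^\pm$ and $\phi(m)$ be finite and continuous on $[\nu,\infty)$, with $v_m^+-v_m^-\ge2\phi(m)$ for some $m$. Then (5c)–(5d) define a number $y$. If $N\ge\nu$ and $v_N^+-y>\phi(N)$, there is $m\in[\nu,N]$ such that $y\ge v_m^-+\phi(m)$.

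*Proof.* The set in (5d) is closed and non-empty, so $m^*$ exists. Suppose that $m^*>N$. Then $m^*>\nu$, and continuity gives $y=y^-(m^*)\ge v_N^+-\phi(N)$, a contradiction. Hence $m^*\le N$. The claim now follows from $y\ge y^+(m^*)$. ∎

**Lemma 4.4.** The output of (5) is well-defined. If $t>0$ and $e(t)>\phi(N)$, there is $m\in[\nu(t),N]$ such that, for all $T\in\mathcal I_t$,
$$\dot f(t)-D_T(t)\ge e(t)+\phi(m)-\frac{2m}T-\frac T2, \tag{6}$$
$$e(t)+\phi(m)\le\frac{2(N+m)}T+T. \tag{7}$$

*Proof.* Recall that $\nu(t)\le N$. For $m\ge\nu(t)$ and $\sigma\le T$, definition (2) gives $|D_T-D_\sigma|\le2m/\sigma+(T-\sigma)/2$. Hence $v_m^-\le v_m^+$, and both are finite.

The functions $v_m^+$ and $-v_m^-$ are infima of affine functions of $m$ with slopes at least $1/t$. They are thus concave, increasing and upper semicontinuous, and hence continuous on $[\nu(t),\infty)$. They also grow at least linearly, so Lemma 4.3 applies.

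By (1), $v_N^+-y\ge e(t)>\phi(N)$. Lemma 4.3 and the definition of $v_m^-$ yield (6). Combining (6) with (1) yields (7). ∎

### 4.3 Growth of the noise estimate after a large error

The next lemma is the central step. It shows that every violation of the tolerance reveals as much noise as the corresponding test of Lemma 3.3.

**Lemma 4.5.** Let $N>0$, $\min\{t,\overline T\}\ge2\sqrt N$ and $|e(t)|>C\sqrt N$. Then there is $x\in[0,x_*)$ such that
$$\nu(t)\le x^2N,\qquad H(x)>C,\qquad |e(t)|\le\Big(2\sqrt{2(1+x^2)}-Cx\Big)\sqrt N, \tag{8}$$
and
$$\nu(t')\ge\Phi_C(x)^2N\qquad\text{for all }t'\ge t+\sqrt N. \tag{9}$$

*Proof.* Assume that $e(t)>0$. Take $m$ from Lemma 4.4 and put $x=\sqrt{m/N}$. Inequality (7) with $T=\sqrt{2(N+m)}\le2\sqrt N$ gives the error bound in (8). Since $e(t)>C\sqrt N$, it follows that $H(x)>C\ge C_\infty$, and so $x<x_*$.

Define
$$c=\tfrac12C\big(\sqrt N+\sqrt m\big),\qquad b=N/c,\qquad a=c-b.$$
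Then $\sqrt N<c<\sqrt{2(N+m)}\le2\sqrt N$, so $a>0$ and $b<\sqrt N$. Subtracting the same affine function from $u$ and $f$ changes neither $\dot f-D_T$ nor $\hat N$. Assume therefore that $u(t)=0$ and $\dot f(t)=0$. Since $e(t)+\phi(m)>2c$, inequality (6) implies
$$u(t-T)\ge2cT-\frac{T^2}2-2m\qquad\text{for all }T\in\mathcal I_t. \tag{10}$$

The true signal now constrains a future measurement. Taylor's formula at $t$ gives $f(t+b)\ge f(t-c)-(b^2+c^2)/2$. Using (10) with $T=c$, and $N=bc$,
$$u(t+b)\ge u(t-c)-2N-\frac{b^2+c^2}2\ge c^2-2bc-\frac{b^2}2-2m. \tag{11}$$
Evaluate (2) at time $t+b$ with $\sigma=b$ and $T=a+b=c$. Inserting (11), and (10) with $T=a$, gives
$$2\hat N(t+b)\ge\frac{a\,u(t+b)+b\,u(t-a)}{c}-\frac{ab}2\ge\frac ac\Big(c^2-\frac{b(a+b)}2\Big)-\frac{ab}2-2m=a^2-2m .$$
Thus $\hat N(t+b)\ge a^2/2-m=N\,r_C(x)$, which proves (9). ∎

### 4.4 Proof of the Main Theorem 4.1

**Items a) and b).** The output is well-defined by Lemma 4.4 and causal by construction. Let $N=0$ and suppose that $e(t)>0$ for some $t>0$. Then (7) holds with $m=0$, and letting $T\to0$ gives a contradiction. This proves exactness from the beginning.

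Now let $N>0$. If $e(t)\le C\sqrt N$, then $e(t)\le2\sqrt{2N}$ already. Otherwise, (7) with $T=\sqrt{2N}$ gives
$$e(t)\le2\sqrt{2N}+\frac{\sqrt2\,m}{\sqrt N}-C\sqrt m\le2\sqrt{2N},$$
because $m\le N$. This proves b). Robustness almost from the beginning follows from b) and exactness.

**Items c) and d).** Suppose that $|e|>C\sqrt N$ at instants $t_0,\dots,t_j\ge2\sqrt N$, with $t_{i+1}\ge t_i+\sqrt N$. Let $\xi_i$ be the number that Lemma 4.5 provides at $t_i$. By (8) and (9), $\xi_{i+1}\ge\Phi_C(\xi_i)$. Monotonicity of $\Phi_C$ then gives
$$\xi_j\ge\Phi_C^j(0).$$
If $C=C_j$, this implies $H(\xi_j)\le C_j$ by (4), which contradicts (8). So no such instants exist.

If $C=C_\infty$, note that $x\mapsto2\sqrt{2(1+x^2)}-Cx$ decreases on $[0,1]$ and equals $C_\infty$ at $x_*$. Hence $\tilde C_j>C_\infty$, and (8) gives $|e(t_j)|\le\tilde C_j\sqrt N$. So the error cannot exceed $\tilde C_j\sqrt N$ at all $j+1$ instants.

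In both cases, the set $S$ of instants that violate the claimed bound contains no $j+1$ points with mutual distances at least $\ell=\sqrt N$. Such a set is covered by $j$ closed intervals of length $\ell$, by induction on $j$. Indeed, remove $[\inf S,\inf S+\ell]$. If the rest contained $j$ separated points, a point of $S$ close enough to $\inf S$ could be added to them.

The rate in d) follows from Lemma 3.1, and letting $j\to\infty$ gives the ultimate bound. ∎

## 5. Sample-Based Differentiation

Suppose that $u$ is available only at multiples of a sampling period $\Delta>0$, and that $\overline T$ is infinite or such a multiple. Restrict all times and step lengths in (2) and (5) to multiples of $\Delta$, and use the tolerance
$$\phi(m)=C\sqrt{mL}+L\Delta/2 .$$
The extrema in (2) and (5b) then range over finite sets, and $v_m^\pm$ are piecewise affine in $m$.

**Theorem 5.1.** Let $L,\Delta>0$, $C\in[C_\infty,2\sqrt2]$ and $\overline T\ge2\sqrt{N/L}+2\Delta$. The sample-based differentiator is well-defined. At the positive sampling instants it satisfies Theorem 4.1b)–d), with $L\Delta/2$ added to each error bound.

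For $N=0$, the error is thus at most $L\Delta/2$ after one step. This is the quasi-exactness of Seeber and Haimovich (2023), and the added term is the same as in their Theorem 7.1.

*Proof.* Lemma 4.4 holds with the same proof for step lengths on the grid. Put $\tilde e=e(t)-\Delta/2$ and suppose that $\tilde e>C\sqrt N$. Then (7) reads
$$\tilde e+C\sqrt m\le\frac{2(N+m)}T+T-\Delta. \tag{12}$$
Let a prime denote rounding up to a multiple of $\Delta$. Applying (12) to $T'$ gives $\tilde e+C\sqrt m\le2(N+m)/T+T$ for every real $T\in(0,\min\{t,\overline T\}]$. Item b) and (8) therefore follow for $\tilde e$ as before.

It remains to prove (9) at sampling instants. Define $a,b,c$ and normalize $u,f$ as in Lemma 4.5. Taking $T=\Delta$ in (12) gives $c\Delta<N+m\le c^2$, so $\Delta<c$. Inequality (10) now holds on the grid with $2c+\Delta$ in place of $2c$. Since $(2c+\Delta-c')c'\ge c(c+\Delta)$, the argument for (11), applied at $t-c'$ and $t+b'$, gives
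$$u(t+b')\ge c^2+c\Delta-2bc-\frac{b'^2}2-2m .$$
Evaluate (2) at $t+b'$ with $\sigma=b'$ and $T=a'+b'\le\overline T$. This yields
$$\begin{aligned}2\hat N(t+b')+2m&\ge\frac{a'}{a'+b'}\Big[c^2+2c(b'-b)+(c+b')\Delta-b'(a'+b')\Big]\\&=a^2+\frac{a'}{a'+b'}\Big[c\Delta-(b'-b)^2+b'\Big(\Delta-\frac{(a'-a)^2}{a'}\Big)\Big]\ge a^2 .\end{aligned}$$
The last step uses $(b'-b)^2\le\Delta^2\le c\Delta$ and $(a'-a)^2/a'\le\Delta$. Every sampling instant from $t+\sqrt N$ on is at least $t+b'$, so (9) follows. The counting argument of Section 4.4 is unchanged. ∎

## 6. Arbitrary Differentiation Order

Let $n\ge2$, $1\le k\le n-1$ and $\alpha=1-k/n$. In this section, a function is admissible if its $(n-1)$-th derivative is Lipschitz continuous with constant $L$, and the error is $e=f^{(k)}-y$.

Let $K$ be the supremum of $h^{(k)}(0)$ subject to $|h|\le1$ and $|h^{(n)}|\le1$ on $(-\infty,0]$. By scaling, $|h|\le A$ and $|h^{(n)}|\le B$ on the half-line imply $|h^{(k)}(0)|\le KA^\alpha B^{1-\alpha}$. The corresponding constant on the whole line satisfies $K_{\mathbb R}\le\pi/2$ (Kolmogorov, 1962).

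For large times, the optimal worst-case error is $KN^\alpha L^{1-\alpha}$ if $N$ is known. Exactness replaces $L$ by $2L$ in this expression and thus costs the factor $2^{k/n}$; cf. Seeber and Haimovich (2026).

### 6.1 The optimal long-run factor

For $L=1$ and $0\le M\le N$, an *$(N,M)$-triple* consists of admissible $f,g$ on $\mathbb R$ and an admissible $\tilde g$ on $(-\infty,0]$ such that, wherever defined,
$$|f-g|\le N+M,\qquad|f-\tilde g|\le N+M,\qquad|g-\tilde g|\le2M .$$
Its gap is $f^{(k)}(0)-\tilde g^{(k)}(0)$. Let $W(N,M)$ be the supremum of the gaps, and put
$$\rho_{n,k}=\sup_{0\le M\le N,\ N>0}\frac{W(N,M)}{K\,(N^\alpha+M^\alpha)}. \tag{13}$$

**Theorem 6.1.** Let $L>0$, $n\ge2$ and $1\le k\le n-1$.

a) One has $1<\rho_{n,k}<2^{k/n}$ and $\rho_{n,k}\le\big(1-\frac{\pi}{4K}\big)^{-1}$. As $n\to\infty$, $\rho_{n,n-1}=1+O(1/n)$ and $\max_k\rho_{n,k}\to1$.

b) If a causal differentiator satisfies
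$$\limsup_{t\to\infty}|e(t)|\le\rho KN^\alpha L^{1-\alpha}$$
for all $N\ge0$, all admissible $f$ and all $\eta\in\mathcal E_N$, then $\rho\ge\rho_{n,k}$.

c) The value $\rho=\rho_{n,k}$ is attained by a causal differentiator that is exact from the beginning. For each $N$, it also satisfies $|e(t)|\le2^{k/n}KN^\alpha L^{1-\alpha}+o(1)$ as $t\to\infty$, uniformly in $f$ and $\eta$.

For $n=2$ one has $K=2$, so Theorems 3.2 and 4.1 give $\rho_{2,1}=C_\infty/2\approx1.068$.

### 6.2 Proof of Theorem 6.1

A standard consequence of the Arzelà–Ascoli theorem is used repeatedly. A sequence of admissible functions that is bounded on a fixed nondegenerate interval has a subsequence converging locally uniformly, with derivatives up to order $n-1$, to an admissible function.

**Item a).** Let $\tau=(2\,n!)^{1/n}$, so that $\max\{2,n/\mathrm e\}\le\tau\le n$. The function $(t+\tau)_+^n/n!-1$ shows that
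$$K\ge\beta_k:=\frac{\tau^{n-k}}{(n-k)!}.$$
The sequence $\beta_k$ is log-concave in $k$, with $\beta_1=2n/\tau\ge2$ and $\beta_{n-1}=\tau\ge2$. Hence $K\ge2$ and $\kappa:=K_{\mathbb R}/K<1$.

Estimate the gap of a triple first directly, and then through $f-\tilde g=(g-\tilde g)+(f-g)$. This gives
$$\frac{W(N,M)}K\le2^{1-\alpha}\min\big\{(N+M)^\alpha,\ (2M)^\alpha+\kappa(N+M)^\alpha\big\}. \tag{14}$$
After division by $N^\alpha+M^\alpha$, the minimum is a continuous function of $M/N\in[0,1]$. It is less than one everywhere, by its first entry if $M>0$ and by its second if $M=0$. Thus $\rho_{n,k}<2^{k/n}$.

Inequality (14) also gives $W/K\le2N^\alpha$ and $W/K\le2M^\alpha+2\kappa N^\alpha$. Multiplying the first of these by $1-\kappa$ and adding the second yields
$$\rho_{n,k}\le\frac2{2-\kappa}\le\Big(1-\frac\pi{4K}\Big)^{-1}.$$
For $k=n-1$ one has $K\ge n/\mathrm e$, which gives the stated rate. For the uniform limit, fix $k_0$. If $k\le k_0$, then $\rho_{n,k}<2^{k_0/n}\to1$. If $k\ge k_0$, then $K\ge\min\{\beta_{k_0},\tau\}$, which tends to $2\mathrm e^{k_0}$ because $\tau/n\to1/\mathrm e$. Since $k_0$ is arbitrary, $\limsup_n\max_k\rho_{n,k}\le1$.

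For the lower bound, compactness provides $p$ on $(-\infty,0]$ with $|p|\le1$, $|p^{(n)}|\le2$ and $p^{(k)}(0)=2^{1-\alpha}K$. Put $f=p/2$ and $\tilde g=-p/2$ there. Continue $f$ to $t>0$ by its Taylor polynomial of degree $n-1$. Continue $p$ by its Taylor polynomial times a smooth cutoff. For small $\epsilon>0$, the function $g=f-\epsilon p$ then completes a triple with $N=(1+\epsilon)/2$ and $M=(1-\epsilon)/2$. Its gap is $2^{1-\alpha}K$, while $N^\alpha+M^\alpha<2^{1-\alpha}$ by strict concavity. Hence $\rho_{n,k}>1$.

**Item b).** Suppose that $\rho<\rho'<\rho_{n,k}$, and choose a triple with gap greater than $\rho'K(N^\alpha+M^\alpha)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to one near zero. Replace $g$ and $\tilde g$ by
$$f+\chi(\epsilon t)(g-f),\qquad f+\chi(\epsilon t)(\tilde g-f).$$
The gap is unchanged, and no pairwise distance increases. The intermediate derivatives of $g-f$ and $\tilde g-f$ are bounded, so the new $n$-th derivatives are bounded by $1+O(\epsilon)$. Divide all three functions by this bound, and continue $\tilde g$ polynomially past zero.

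For small $\epsilon$, the result is an $(N,M,M)$-test for the $k$-th derivative, with gap still greater than $\rho'K(N^\alpha+M^\alpha)$. Lemma 3.4 holds with polynomials of degree $n-1$ in place of affine functions. Applying it indefinitely with $E=\rho'KN^\alpha$ and $E'=\rho'KM^\alpha$ gives a contradiction, as in Theorem 3.2a).

**Item c).** For $t>0$, let $\nu(t)$ be the uniform distance on $[0,t]$ from $u$ to the admissible functions. For $m\ge\nu(t)$, let $v_m^+$ and $v_m^-$ be the largest and smallest values of $g^{(k)}(t)$ among admissible $g$ with $|u-g|\le m$ on $[0,t]$. All these extrema are attained, by compactness.

The functions $v_m^+$ and $-v_m^-$ are concave in $m$ and, again by compactness, right-continuous. They are hence continuous. Adding $\pm(m-\nu(t))(s/t)^k$ to $g(s)$ shows that they grow at least linearly. Define $y$ by (5c)–(5d) with $\phi(m)=\rho_{n,k}Km^\alpha$.

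By symmetry, consider positive errors. If $e(t)>\phi(N)$, Lemma 4.3 provides $m_t\in[\nu(t),N]$ and an admissible $\tilde g_t$ with $|u-\tilde g_t|\le m_t$ on $[0,t]$ and
$$f^{(k)}(t)-\tilde g_t^{(k)}(t)\ge e(t)+\phi(m_t). \tag{15}$$
For $N=0$ this is impossible, because then $\tilde g_t=f$. This proves exactness.

Let $N>0$. On $[0,t]$, the difference $f-\tilde g_t$ is bounded by $N+m_t$, and its $n$-th derivative is bounded by 2. By compactness, the analogue of $K$ for a finite interval tends to $K$ as the length grows. Therefore (15) gives, uniformly in $f$ and $\eta$,
$$e(t)\le2^{1-\alpha}K(N+m_t)^\alpha-Km_t^\alpha+o(1)\le2^{1-\alpha}KN^\alpha+o(1).$$
The second inequality uses $(N+m)^\alpha\le N^\alpha+\alpha m^\alpha$ for $m\le N$, and $\alpha2^{1-\alpha}\le1$. If instead $e(t)\le\phi(N)$, the same final bound follows from a).

Finally, suppose that $e(t_i)\ge\phi(N)+\delta$ for some $\delta>0$ and $t_i\to\infty$. Pass to a subsequence with $m_{t_i}\to M\le N$. Since $\nu$ is non-decreasing, $\nu(t)\le M$ for all $t$. Compactness then gives an admissible $g$ with $|u-g|\le M$ on all of $[0,\infty)$.

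Subtract from $f$, $g$ and $\tilde g_{t_i}$ the Taylor polynomial of $f$ of degree $n-1$ at $t_i$, and shift $t_i$ to the origin. The resulting functions are bounded on compact sets, uniformly in $i$. A subsequence converges to an $(N,M)$-triple. By (15), its gap is at least $\phi(N)+\phi(M)+\delta$, contradicting (13). ∎

## 7. Conclusion

An exact first-order differentiator can be forced to make the error $2\sqrt{2NL}$, but it need not do so repeatedly along one signal. The optimal constants were determined for every finite number of exceptional intervals and for the ultimate error, where the constant is $C_\infty\approx2.136$. They are attained without increasing the worst-case error, and sampling adds only $L\Delta/2$ to the bounds. The cost, which was shown to be unavoidable, is that the differentiator need not become exact again when the noise ceases.

For higher orders, the optimal long-run factor is given by an extremal problem for three functions. It is always smaller than the worst-case factor and tends to one with the order. Its explicit value for $n\ge3$ remains open.
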